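# Optimal Accuracy of Horner Evaluation with a Finite Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compensated Horner algorithm runs Horner's rule unchanged and carries one extra floating point word. To leading order, its known error bound is $u|p(x)|+4n^2u^2\tilde p(x)$, and Langlois and Louvet prove it faithful for condition numbers up to $1/(8n^2u)$. We determine how far any other use of the extra word can improve these results. We consider all deterministic one-pass algorithms that run Horner's rule and keep one of $N$ memory values between two coefficients. The work per step is unlimited, and $\tilde p(x)$ ranges over $E$ binades.

For one word ($N\sim E/u$), and for arguments tending to any real number outside an explicit countable set, the best possible replacement of the constant $4$ is exactly $1/16$. The best replacement of $1/8$ lies between $8$ and $16$. The orders $n^2u^2$ and $1/(n^2u)$ are optimal at every nonzero argument. These results are asymptotic, for $n\to\infty$, $n^2u\to0$ and $\log(1/u)\ll E\ll1/u$. In a corresponding regime, algorithms that overwrite the Horner register fewer than $R$ times have an error constant of order at least $n^2u/(RN)$. This order is attained when $R\ge E$.

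## 1 Introduction

### 1.1 Motivation

Let $p(x)=\sum_{i=0}^n a_ix^i$ be evaluated in floating point arithmetic with unit roundoff $u$. Write $\tilde p(x)=\sum|a_i||x|^i$ and $\operatorname{cond}(p,x)=\tilde p(x)/|p(x)|$. The compensated Horner algorithm [2, 7] accumulates the rounding errors of Horner's rule in a second variable, which it adds to the result at the end. Without underflow or overflow, its output $\bar r$ satisfies

$$|\bar r-p(x)|\le u|p(x)|+\varepsilon\,\tilde p(x) \tag{1}$$

with $\varepsilon\approx4n^2u^2$. Langlois and Louvet [7, Theorem 7] prove that $\bar r$ is a faithful rounding of $p(x)$ whenever

$$\operatorname{cond}(p,x)\le C, \tag{2}$$

with $C\approx1/(8n^2u)$.

Double-double arithmetic also stores two words. It satisfies (1) with $\varepsilon=O(nu^2)$, since each of its operations has relative error $O(u^2)$ [3]. However, it renormalises the pair at every step, and omitting or postponing renormalisations saves time [7, 9]. Lange and Rump [6] extend faithfulness criteria without renormalisation to general expressions. Their admissible condition number again decreases quadratically with the number of operations.

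This raises the question of whether a better correcting term could remove a factor $n$. An example on which the compensated Horner algorithm fails would not answer it. Another algorithm could round its correction differently, or encode it relative to the Horner value and so reuse the exponent bits. The lower bounds we know for error free transformations, such as [4], count operations and do not address this possibility.

We answer the question for all deterministic one-pass algorithms, in the asymptotic regime given by (5) and (7) below. Suppose that the correction has $N$ possible values and that $\tilde p(x)$ ranges over $E$ binades. For generic arguments, the least possible $\varepsilon$ in (1) is

$$(1+o(1))\,\frac{n^2uE}{16N}.$$

The order is the same at every nonzero argument (Theorems 7 and 8 in Section 3). For one word and generic arguments, the published bound (1) can therefore be improved by a factor of exactly $64$, and (2) by a factor between $64$ and $128$. We then bound what a limited number of renormalisations can gain, in the regime given by (5) and (10) (Theorems 10 and 11 in Section 4).

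The closest earlier lower bound is that of Wang [10] for deterministic approximate counting. It labels memory states with intervals, an idea that appears in Ajtai et al. [1]. Our Lemma 3 is a real-valued adaptation of Wang's argument. The additional difficulty here is that the Horner register is itself a large memory, which the algorithm may read and, in Section 4, overwrite.

### 1.2 Notations

The set $\mathbb F$ consists of zero and the binary floating point numbers with unit roundoff $u$. Exponents are unbounded; Remark 1 discusses bounded formats. Rounding to nearest, with ties to even, is written $\operatorname{fl}$, and $\oplus,\ominus,\otimes$ are the rounded operations. We set $\operatorname{ufp}(y)=2^{\lfloor\log_2|y|\rfloor}$ and $\operatorname{ufp}(0)=0$, so that $|y-\operatorname{fl}(y)|\le u\operatorname{ufp}(y)$.

A faithful rounding of $y$ is its rounding upward or downward. The gaps on both sides of a nonzero $f\in\mathbb F$ lie between $u|f|$ and $2u|f|$. This gives the criterion of Rump, Ogita and Oishi ([8], see [7, Lemma 5]):

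$$|\delta|<\tfrac u2|\operatorname{fl}(y)|\quad\Longrightarrow\quad \operatorname{fl}(y)\text{ is a faithful rounding of }y+\delta. \tag{3}$$

We abbreviate $\tilde p(x)$ to $\tilde p$. The *term* of a coefficient $a_i$ is $a_ix^i$. A *segment* is a list of coefficients at consecutive decreasing indices. Its *value* is the sum of its terms, and its *mass* is the sum of their moduli. A *prefix* is a segment that starts at index $n$.

## 2 From the compensated algorithm to finite memory schemes

### 2.1 Schemes and their accuracy

Fix $n$ and a nonzero $x\in\mathbb F$. A *scheme* reads $a_n,\dots,a_0$ once, in this order. Its state is a pair $(s,z)\in\mathbb F\times\{1,\dots,N\}$, where $s$ is called the *register*. Initially $(s_{n+1},z_{n+1})=(0,1)$. The state $(s_i,z_i)$ is an arbitrary function of $i$, $a_i$ and $(s_{i+1},z_{i+1})$. The output $\bar r\in\mathbb F$ is an arbitrary function of $(s_0,z_0)$. These functions may depend on $x$ and on all other parameters.

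A step is *plain* if $s_i=s_{i+1}\otimes x\oplus a_i$. Any other step is a *renormalisation*. A scheme is *compensated* if all its steps are plain. The one-loop form of the compensated Horner algorithm [7, Appendix] has this structure, with $z$ the bit pattern of the correcting term.

The inputs of interest form the class $\mathcal P$ of polynomials of degree at most $n$ with coefficients in $\mathbb F$ and $1\le\tilde p\le2^E$. Scaling by a power of two moves this range without changing the problem.

A scheme has *error constant* $\varepsilon$ if (1) holds on $\mathcal P$. It is *faithful up to* $C$ if its output is faithful for every $p\in\mathcal P$ that satisfies (2). To treat both properties together, we call a scheme *$\varepsilon$-good* if it has error constant $\varepsilon$ or is faithful up to $u/\varepsilon$. This property persists when $\varepsilon$ increases.

Put $h_i=s_ix^i$ and $U_i(S)=|x|^i\operatorname{ufp}(S/|x|^i)$ for $S\ge0$. The function $U_i$ is nondecreasing, and $U_i(S)\le S$. In a plain step, the two rounding errors are

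$$\pi_i=s_{i+1}x-s_{i+1}\otimes x,\qquad \sigma_i=(s_{i+1}\otimes x)+a_i-s_i.$$

With $e_i=(\pi_i+\sigma_i)x^i$, the error free transformation of [2, 7] gives

$$h_i=h_{i+1}+a_ix^i-e_i,\qquad |e_i|\le uU_i(|h_{i+1}|)+uU_i(|h_i|). \tag{4}$$

Throughout, we consider a sequence of parameters $(u,n,N,E,x)$ such that

$$n\to\infty,\qquad nu\to0,\qquad \log(N/u)=o(E). \tag{5}$$

All statements hold sufficiently far along this sequence, and all estimates are uniform in the coefficients. We denote by $k$ the least integer such that $(2u)^k\le u/N$.

We call $x$ *generic* if it tends to a real number $\xi$ such that $\xi$ and $\log_2|\xi|$ are both irrational. Only countably many $\xi$ are excluded, and one may take $x=\operatorname{fl}(\xi)$.

### 2.2 Prescribing the value of a segment

**Lemma 1.**

*(i) Let $g>0$, $L\ge k$ and $|\tau|\le g+(L-k)(1-2u)g$. At any $L$ consecutive indices there is a segment with terms at most $g$ in modulus, mass at most $|\tau|$, and value within $ug/N$ of $\tau$.*

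*(ii) Suppose that $|h_i|\ge S>0$, and that the next steps are plain, with terms at most $2uS/5$ in modulus. Then these terms are absorbed: each of these steps replaces $s$ by $s\otimes x$.*

*Proof.* (i) At each index $i$, take the remaining part of $\tau$, cap its modulus at $g$, divide by $x^i$ and round toward zero. While the remainder exceeds $g$ in modulus, a step reduces it by at least $(1-2u)g$. Afterwards, a step multiplies it by at most $2u$. All nonzero terms have the sign of $\tau$.

(ii) By induction, $|(s_{j+1}\otimes x)x^j|\ge(1-u)^nS>4S/5$ at each such index $j$. Hence $|a_j|<\frac u2|s_{j+1}\otimes x|$, and the addition returns $s_{j+1}\otimes x$. ∎

### 2.3 Prefixes that lead to the same state

A good scheme can only confuse prefixes whose values are close.

**Lemma 2.** *Let a scheme be $\varepsilon$-good, with $\varepsilon=o(u)$ and $u/N=o(\varepsilon)$. Let two prefixes of the same length, at most $n+1-k$, lead to the same state. Suppose that their values are $v\le v'$ and that their masses lie in $[1,M]$, with $M\le2^E/3$. Then*

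$$v'-v\le(2+o(1))\,\varepsilon\,(M+|v|). \tag{6}$$

*Proof.* Put $M'=M+|v|\le2M$. We append to both prefixes the same $k$ coefficients, given by Lemma 1(i) with $g=|\tau|$ for a target $\tau$, and then zeros. If $\tau=0$ we append only zeros. This produces polynomials $p$ and $q$ with a common output $\bar r$, and $q(x)-p(x)=v'-v$.

Suppose first that the error constant is $\varepsilon$, and take $\tau=-v$. Then $p,q\in\mathcal P$, their masses are at most $M'$, and $|p(x)|\le uM'/N$. Applying (1) to both gives

$$v'-v\le u(v'-v)+2u^2M'/N+2\varepsilon M',$$

which implies (6).

Suppose next that the scheme is faithful up to $C=u/\varepsilon$, so that $C\to\infty$. Let $f$ be the least element of $\mathbb F$ with $f\ge M'/(C(1-u)-1)$. Then $f=(1+o(1))M'/C$, and $\delta=2uM'/N$ is $o(uf)$. Take $\tau=f-\delta-v$. We obtain

$$(1-u)f\le f-2\delta\le p(x)\le f,\qquad q(x)\ge p(x).$$

Both masses are at most $M'+f$, which is at most $3M$ and at most $C(1-u)f$. So both polynomials belong to $\mathcal P$ and satisfy (2). Faithfulness for $p$ gives $\bar r\le f$. Faithfulness for $q$ then gives $q(x)<(1+2u)f$. Hence $v'-v\le2uf+2\delta$, which implies (6). ∎

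We shall label each state with the closed convex hull of the values that lead to it. The next lemma, adapted from [10, Section 2.2], shows that these intervals keep growing where there are few of them.

**Lemma 3.** *Let $J$ be a closed interval of length $\lambda$, let $\rho>0$, and let $\mathcal I_0,\dots,\mathcal I_m$ be finite families of compact intervals. Assume the following.*

1. *Some member of $\mathcal I_0$ meets $J$.*
2. *If $I\in\mathcal I_{t-1}$ meets $J$, then $I$ lies in a member of $\mathcal I_t$. Moreover, for every $|\theta|\le\lambda$ there is $\theta'$ with $|\theta'-\theta|\le\rho$ such that $I+\theta'$ lies in a member of $\mathcal I_t$.*
3. *The number $\nu_t$ of members of $\mathcal I_t$ whose left end is interior to $J$ has mean at most $K$ over $t=1,\dots,m$.*

*Then some member of $\mathcal I_m$ meets $J$ and has length at least $m\left(\frac{\lambda}{K+1}-3\rho\right)$.*

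*Proof.* We maintain $y\in J$ and $w\ge0$ such that $[y,y+w]$ lies in a member of the current family. Initially $w=0$.

At stage $t$, some interval $[a,b]\subset J$ of length at least $\lambda/(\nu_t+1)$ has no left end of $\mathcal I_t$ in its interior. If $b-a\le3\rho$, keep $y$ and $w$. Otherwise use $\theta=b-2\rho-y$. A member of $\mathcal I_t$ then contains $[y+\theta',y+\theta'+w]$, where $b-3\rho\le y+\theta'<b$. Its left end is smaller than $b$, hence at most $a$. So we may replace $y$ by $a$ and $w$ by $w+b-a-3\rho$.

In both cases $w$ increases by at least $\lambda/(\nu_t+1)-3\rho$. Summing and using the convexity of $\nu\mapsto1/(\nu+1)$ proves the lemma. ∎

## 3 The optimal *a priori* bound for compensated schemes

In this section all schemes are compensated. We put $\Phi=n^2uE/N$ and assume, in addition to (5), that

$$\Phi=o(u),\qquad k=o(n). \tag{7}$$

The first condition says that the thresholds $C$ under study tend to infinity. The second says that the memory is much shorter than the input.

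### 3.1 Hiding a value from the register

A *loop* is a segment whose plain steps take the register from $0$ back to $0$. By (4), its value is the sum of its errors $e_i$. After a loop, the register reveals nothing about this value, not even its order of magnitude. We first construct loops at an arbitrary argument.

**Lemma 4.** *Let $y\ne0$, and let $L=1$ or $L\ge100k$. At any $L+2$ consecutive indices there is a loop of mass at most $11|y|/(Lu)$. Its value is within $4u|y|$ of $y$ if $L=1$, and within $u|y|/N$ of $y$ otherwise.*

*Proof.* Start with a coefficient $\pm2^j$, and let $S$ be the modulus of its term. Continue with $L$ terms of modulus at most $g=2uS/5$, which are absorbed. End with the coefficient $-(s\otimes x)$, which cancels the register. The mass is $(2+o(1))S$.

The value is $\Pi+\tau$, where $\tau$ is the sum of the absorbed terms and $\Pi=\sum\pi_ix^i$ does not depend on them. The first of the $L+1$ nonzero products is exact, so $|\Pi|\le(1+o(1))LuS$.

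Put $\Sigma=0.39LuS$ and $Y=|\Pi|+\Sigma$. Since $|\Pi|\le3\Sigma$, the interval $[|\Pi|-\Sigma,|\Pi|+\Sigma]$ contains $[Y/2,Y]$. Changing the sign of the first coefficient negates $\Pi$, and changing $j$ scales $\Pi$ and $\Sigma$ by a power of two. We can therefore arrange that $y\Pi\ge0$ and $Y/2\le|y|\le Y$. Then $|y-\Pi|\le\Sigma$ and $|y|\ge\Sigma/2$. The latter inequality gives the mass bound.

It remains to approximate $\tau=y-\Pi$. For $L=1$, rounding toward zero leaves an error of at most $2u\Sigma\le4u|y|$. For $L\ge100k$, Lemma 1(i) applies, and $g\le|y|$. ∎

The exact constant requires more efficient loops. They come from equidistribution. Put $\kappa=\int_0^12^{-t}\,dt=1/(2\ln2)$.

**Lemma 5.** *Let $x$ be generic and fix $0<\omega<1$. There is a fixed integer $B$ with the following properties.*

*(i) For every $S\ge0$, the sum of $U_i(S)$ over any $B$ consecutive indices is within $\omega BS$ of $\kappa BS$.*

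*(ii) For every nonzero $f\in\mathbb F$ and every $\theta\in[-1,1]$, there is $s=f(1+O(Bu))$ in $\mathbb F$ such that*

$$\left|\frac{sx-s\otimes x}{u\operatorname{ufp}(sx)}-\theta\right|\le\omega.$$

*Proof.* We use two classical facts [5]. First, the discrepancy modulo $1$ of $B$ consecutive terms of an arithmetic progression with a fixed irrational difference tends to $0$ as $B\to\infty$, uniformly in the first term. Second, the mean of a function over a finite set of points differs from its integral by at most its variation times the discrepancy. For fixed $B$, a small discrepancy remains small when the difference is slightly perturbed.

(i) For $S>0$ we have $U_i(S)/S=2^{-\{\log_2S-i\log_2|x|\}}$, where braces denote the fractional part. The claim follows because $\log_2|x|$ tends to an irrational number.

(ii) Consider $4B$ consecutive elements of $\mathbb F$ starting at $f$. Each of $\operatorname{ufp}(s)$ and $\operatorname{ufp}(sx)$ changes at most once among them, so both are constant on a run of $B$ elements. On this run, the numbers $sx/(2u\operatorname{ufp}(sx))$ form an arithmetic progression. Its difference is $\pm2^jx$ with $1/2<2^j|x|<2$.

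Only finitely many $j$ occur, and every $2^j\xi$ is irrational. For large $B$, the progression therefore meets every open arc of length $\omega/2$ modulo $1$. The quotient in the statement is twice the signed distance from a term of this progression to the nearest integer. ∎

**Lemma 6.** *Let $x$ be generic, and fix $\alpha>4\ln2$ and $\omega_0>0$.*

*(i) For every $y\ne0$ there is a loop of length $\lfloor n/2\rfloor$, starting at index $n$, with mass at most $\alpha|y|/(nu)$ and value within $u|y|/N$ of $y$.*

*(ii) For $\lambda>0$ and $|\theta|\le\lambda$, there is at any two consecutive indices a loop with mass at most $11\lambda/u$ and value within $\omega_0\lambda$ of $\theta$.*

*Proof.* (i) By symmetry assume $y>0$. Fix $\alpha'$ with $2/\kappa<\alpha'<\alpha$ and a small $\omega>0$. Put $S=\alpha'y/(2nu)$ and $L=\lceil\sqrt{kn}\rceil$, so that $L/k\to\infty$ and $L=o(n)$.

We choose the register values first. Applied near $\operatorname{fl}(S/x^i)$, Lemma 5(ii) gives numbers $s_i$ such that

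$$h_i=S(1+O(Bu)),\qquad \pi_ix^i\ge(1-\omega)uU_i(h_{i+1}).$$

Set $a_n=s_n$ and, for the following indices,

$$a_i=\operatorname{fl}\big(s_i-s_{i+1}\otimes x+(1-\omega)u\operatorname{sign}(s_i)\operatorname{ufp}(s_i)\big),$$

where the exact value of the bracket is rounded once. That value is $O(Bu|s_i|)$, so rounding changes it by $o(u|s_i|)$. The plain step thus produces $s_i$, with $\sigma_ix^i=(1-\omega+o(1))uU_i(h_i)$. Consequently

$$2(1-2\omega)\,u\,U_i((1-\omega)S)\le e_i\le3uS.$$

By Lemma 5(i), the errors of $\lfloor n/2\rfloor-L-4$ such steps sum to at least $(\kappa-O(\omega))nuS$. This exceeds $y$ when $\omega$ is small enough. Stop as soon as the sum exceeds $y$, and cancel the register with the next coefficient. The resulting loop has value $y+O(uS)$ and mass $2S+O(nBuS)=(2+o(1))S$.

Correct the remaining difference, which is $O(uS)=O(y/n)$, with a loop from Lemma 4 of length $L+2$. This adds a mass $O(S/L)=o(S)$ and leaves an error of at most $uy/N$. Finally pad with zeros.

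(ii) Let the indices be $i+1$ and $i$. Choose $j$ with $\lambda\le u2^{j+1}|x|^i<2\lambda$, and let $f=\operatorname{fl}(3\cdot2^j/x)$. Every $s=f(1+o(1))$ has $\operatorname{ufp}(sx)=2^{j+1}$. Apply Lemma 5(ii) with target $\theta/(u2^{j+1}x^i)$ and $\omega\le\omega_0/2$. The loop $(s,\,-(s\otimes x))$ has value $(sx-s\otimes x)x^i$, which is within $\omega_0\lambda$ of $\theta$. Its mass is at most $(6+o(1))\lambda/u$. ∎

### 3.2 A lower bound for every compensation

The first half of our inputs hides a value, and the second half changes it by many short loops. After each loop, the $N$ memory values must cover all $E$ binades without help from the register.

**Theorem 7.** *Assume (5) and (7). Every $\varepsilon$-good compensated scheme satisfies $\varepsilon\ge\Phi/200$. If $x$ is generic, then $\varepsilon\ge(1/16-o(1))\Phi$.*

*Proof.* In general take $d=3$ and $\alpha=23$. For generic $x$, take $d=2$ and any fixed $\alpha>4\ln2$. Put $A=\alpha/(nu)$, so that $A\to\infty$, and fix a large integer $K$. Lemmas 4 and 6 provide two kinds of loops.

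- For $y\neq0$, a *long* loop is a prefix of length $\lfloor n/2\rfloor$, with value within $u|y|/N$ of $y$ and mass at most $A|y|$.
- For $|\theta|\le\lambda$, a *short* loop has length $d$, value within $\lambda/K^2$ of $\theta$, and mass at most $11\lambda/u$.

Suppose that, along a subsequence, the scheme is $\varepsilon$-good with $\varepsilon=c\Phi$ for a fixed $c>0$. We show that $c\ge\ln2/(2d\alpha)$. Both claims follow, since $\ln2/138>1/200$ and since $\alpha$ may approach $4\ln2$ in the generic case. Note that $\varepsilon$ satisfies the hypotheses of Lemma 2.

Put $Y=2^E/(16A)$. Divide each of $[2,Y]$ and $[-Y,-2]$ into $\lceil N/(2K)\rceil$ closed intervals, called *windows*, whose endpoints have a common ratio $1+\eta$. By (5) and (7),

$$\eta=(2+o(1))\frac{KE\ln2}{N},\qquad n^2\eta\to0.$$

Let $m=\lfloor(n+1-k-\lfloor n/2\rfloor)/d\rfloor$, so that $m\sim n/(2d)$. For $0\le t\le m$, put $A_t=A(1+12n\eta)^{t+1}=(1+o(1))A$. Call a prefix *admissible at stage $t$* if it is a loop of length $\lfloor n/2\rfloor+dt$ whose value $v$ and mass satisfy

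$$1\le|v|\le2Y,\qquad \text{mass}\le A_t|v|.$$

Its mass then lies in $[1,2^E/4]$. Group the admissible prefixes by the state they reach, and let $\mathcal I_t$ consist of the closed convex hulls of the values in each group. The register is zero, so $\mathcal I_t$ has at most $N$ members.

By Lemma 2, two values $v,v'$ in one group satisfy

$$|v-v'|\le(2+o(1))\,\varepsilon A\max(|v|,|v'|),\qquad\text{where }\varepsilon A\to0. \tag{8}$$

There are at least $N/K$ windows, so one of them, $J$, satisfies hypothesis 3 of Lemma 3. Let $y$ be its endpoint of smaller modulus. Its length is $\lambda=\eta|y|$. A long loop aimed at the midpoint of $J$ is admissible and has its value in $J$, because $u/N=o(\eta)$. This is hypothesis 1.

Now let $I\in\mathcal I_{t-1}$ meet $J$. By (8), every prefix in its group has value $v=(1+o(1))y$. Append to all these prefixes the same short loop, or $d$ zeros. They again reach a common state. Their values change by at most $2\lambda\le4\eta|v|$, and their masses increase by at most $11\lambda/u\le11n\eta A|v|$. Since $(1+11n\eta)/(1-4\eta)\le1+12n\eta$, they are admissible at stage $t$. This is hypothesis 2, with $\rho=\lambda/K^2$.

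Lemma 3 and (8) now give

$$m\eta|y|\left(\frac1{K+1}-\frac3{K^2}\right)\le(2+o(1))\,\varepsilon A|y|.$$

Substituting $m$, $\eta$, $\varepsilon$ and $A$ yields $c\ge(1-4/K)\ln2/(2d\alpha)$. Since $K$ is arbitrary, the proof is complete. ∎

### 3.3 A scheme that attains the bound

The matching scheme uses a fine grid when the register indicates the scale of the correction, and a coarse grid otherwise.

Put $Q=N/u$ and $N'=\lfloor N\sqrt{(\ln Q)/E}\rfloor$, so that $N'=o(N)$. Each grid consists of $0$, a geometric progression and its opposite.

- The coarse grid $\mathcal G$ has at most $N-N'$ points, and its progression runs from $1/Q$ to $2^E$. We can take its ratio $1+\eta$ with $\eta=(2+o(1))E\ln2/N$.
- The fine grid $\mathcal G'$ has at most $N'$ points, and its progression runs from $1/Q$ to $Q$. We can take its ratio $1+\eta'$ with $\eta'=O((\ln Q)/N')=o(\eta)$.

**Algorithm 1.** Compensation with two grids.

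> $s_{n+1}=0$, $D_{n+1}=0$
>
> for $i=n:-1:0$
>
> $\quad s_i=s_{i+1}\otimes x\oplus a_i$
>
> $\quad T_i=D_{i+1}+e_i$, computed exactly
>
> $\quad$ if $Q|h_i|<|T_i|$, let $D_i$ be a point of $\mathcal G$ nearest to $T_i$
>
> $\quad$ otherwise, let $D_i$ be a point of $|h_i|\,\mathcal G'$ nearest to $T_i$
>
> end
>
> $\bar r=\operatorname{fl}(s_0+D_0)$

Given $i$ and $s_i$, the number $D_i$ has at most $N$ possible values. Hence Algorithm 1 is a compensated scheme.

**Theorem 8.** *Assume (5) and (7). Algorithm 1 has error constant $\varepsilon=(\frac{\ln2}{8}+o(1))\Phi$. If $x$ is generic, it has error constant $\varepsilon=(\frac1{16}+o(1))\Phi$. In either case it is faithful up to $(1-o(1))\,u/(2\varepsilon)$.*

*Proof.* Let $p\in\mathcal P$. From (4) and $nu\to0$ we have

$$|h_i|\le(1+o(1))\tilde p,\qquad \sum_i|e_i|\le(2+o(1))nu\tilde p,\qquad \sum_i|h_i-h_{i+1}|\le(1+o(1))\tilde p. \tag{9}$$

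Put $\delta_i=|D_i-T_i|$. Since $p(x)=s_0+\sum e_i$, we have $|s_0+D_0-p(x)|\le\sum\delta_i$.

Call a step coarse or fine according to its grid. As long as $|T_i|\le2^E$, a coarse step has $\delta_i\le\frac\eta2|T_i|+1/Q$. A fine step has $\delta_i\le\eta'|T_i|+|h_i|/Q$. As $n\eta\to0$ and $\tilde p\ge1$, induction gives

$$|T_i|\le(1+o(1))\Big(\sum_{j\ge i}|e_j|+\frac{2n\tilde p}Q\Big)\le3nu\tilde p\le\tilde p\le 2^E.$$

The fine steps therefore contribute $o(\Phi)\tilde p$ in total. At a coarse step we have $|h_i|\le\tilde p/Q$. If the preceding step is also coarse, then $D_{i+1}\in\mathcal G$, so $\delta_i\le|e_i|\le2u\tilde p/Q$. These steps also contribute $o(\Phi)\tilde p$.

Let $\Lambda$ be the set of coarse steps that follow a fine step. It contains no two consecutive indices, and

$$\sum_i\delta_i\le(1+o(1))\frac\eta2\sum_{i\in\Lambda}\sum_{j\ge i}|e_j|+o(\Phi)\tilde p.$$

We claim that

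$$\sum_{j\ge i}|e_j|\le2\kappa'u\sum_{j\ge i}|h_j|+O(u\tilde p),$$

with $\kappa'=1$ in general, and with $\kappa'=\kappa+\omega$ for any fixed $\omega>0$ if $x$ is generic. The first case follows directly from (4).

For the second case, cut the indices into groups of $B$, as in Lemma 5. An incomplete group contributes $O(Bu\tilde p)$. In a complete group, let $H$ be the largest of the $B+1$ numbers $|h_j|$ that occur in (4), and let $V$ be their total variation. The group contributes at most $2u(\kappa+\omega)BH$. Moreover $BH\le\sum|h_j|+BV$, with the sum taken over the group. By (9), the variations $V$ add up to $O(\tilde p)$. This proves the claim.

It remains to estimate

$$Z=\sum_{i\in\Lambda}\sum_{j\ge i}|h_j|=\int_0^\infty\#\{(i,j): i\in\Lambda,\ j\ge i,\ |h_j|>t\}\,dt.$$

Levels $t\le\tilde p/Q$ contribute $o(n^2)\tilde p$. For a larger $t$, consider a maximal run of $L$ consecutive indices with $|h_j|>t$. It contains no element of $\Lambda$, and at most $(n+2-L)/2$ elements of $\Lambda$ come after it. So it contributes at most $L(n+2-L)/2\le(n+2)^2/8$ pairs.

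If the run contributes any pair, it accounts for two crossings of the level $t$ by the sequence $0,|h_n|,\dots,|h_0|$. The integral of the number of crossings is the total variation of this sequence. By (9), we get $Z\le(1+o(1))n^2\tilde p/16$. Thus

$$\sum_i\delta_i\le(1+o(1))\frac{\eta\kappa'un^2}{16}\tilde p=\Big(\frac{2\kappa'\ln2}{16}+o(1)\Big)\Phi\tilde p.$$

Since $2\kappa\ln2=1$ and $\omega$ is arbitrary, we obtain $|s_0+D_0-p(x)|\le\varepsilon\tilde p$ with the stated values of $\varepsilon$. The final rounding gives (1), with $\varepsilon$ multiplied by $1+u$.

Finally, if $\varepsilon\tilde p<\frac u2(1-2u)|p(x)|$, then $|\bar r|\ge(1-2u)|p(x)|$, and (3) shows that $\bar r$ is faithful. ∎

A word of a format with $E$ binades has about $E/u$ bit patterns. This is the case to compare with [7].

**Corollary 9.** *Let $N\sim E/u$, with $n\to\infty$, $n^2u\to0$, $\log(1/u)=o(E)$ and $uE\to0$. Let $\varepsilon^*$ be the infimum of the error constants of compensated schemes, and let $C^*$ be the supremum of their faithfulness thresholds. Up to terms $o(1)$, they are as in Table 1.*

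*Proof.* Here $k\le3$, conditions (5) and (7) hold, and $\Phi\sim n^2u^2$. Apply Theorems 7 and 8. ∎

**Table 1.** Leading constants for a correcting term of one word.

| | $\varepsilon/(n^2u^2)$ | $C\,n^2u$ |
|---|---|---|
| Guarantees stated in [7] | $4$ | $1/8$ |
| Optimum, generic $x$ | $1/16$ | between $8$ and $16$ |
| Optimum, any $x\ne0$ | between $1/200$ and $(\ln2)/8$ | between $4/\ln2$ and $200$ |

**Remark 1.** The lower bound does not rely on unbounded exponents. Absorbed or completing terms smaller than $(u/N)^3$, and loops aimed at such values, can be replaced by zeros without affecting the argument. The nonzero coefficients and Horner values in our constructions then span $E+O(\log(N/u)+n\,|\log|x||)$ binades. If $n\log|x|=o(E)$, they fit in a format with $(1+o(1))E$ binades. The proof of Theorem 7 then applies with admissibility restricted to prefixes whose Horner steps neither underflow nor overflow.

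## 4 Lower and upper bounds with renormalisations

We now allow fewer than $R$ renormalisations on every input, where $R\ge1$. The scheme chooses when to make them and may write any number in the register. We keep (5) and replace (7) by

$$kR=o(n),\qquad n^2=o(RN). \tag{10}$$

The previous proof no longer applies, since a scheme can move a hidden value into its register. We instead follow many inputs at once, and force them to share register values.

**Theorem 10.** *Assume (5) and (10). For every nonzero $x$, an $\varepsilon$-good scheme with fewer than $R$ renormalisations satisfies*

$$\varepsilon\ge10^{-7}\,\frac{n^2u}{RN}.$$

*Proof.* Suppose that the scheme is $\varepsilon$-good with $\varepsilon$ equal to the right-hand side. This $\varepsilon$ satisfies the hypotheses of Lemma 2. Put $\beta=1/(30R)$ and $\ell=\lfloor n/(9R)\rfloor$. Then $\ell R\ge n/10$, $k=o(\ell)$, $\ell u=o(\beta)$ and $\varepsilon=o(\beta)$.

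*Lanes.* A lane is a number $Y=2(1+10\beta)^j$ with $j\ge0$ an integer and $Y\le2/\beta$. There are at least $\ln(1/\beta)/(10\beta)$ lanes. Each lane holds two prefixes $P^-$ and $P^+$ that lead to the same state, with values $v^-\le v^+$. Initially both consist of the coefficient $\operatorname{fl}(Y/x^n)$.

We extend them during $4R$ rounds by segments of length $2\ell+2$, called *moves*. The total length stays below $n+1-k$. A move has three parts.

1. The first coefficient is $\operatorname{fl}((Y-v^-)/x^i)$, where $i$ is its index. Let $s$ be the register after this step, and let $h=sx^i$.
2. If $|h|>Y$, the second coefficient is zero, and we put $y=Y$. Otherwise choose $y$ in the interval $W_Y$ of numbers with the sign of $h$ (positive if $h=0$) such that $|h|+\beta Y\le|y|\le|h|+2\beta Y$. Let $s^*$ be the element of $\mathbb F$ with even significand nearest to $y/x^{i-1}$, with a fixed rule for ties. The second coefficient is $s^*\ominus(s\otimes x)$.
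3. The last $2\ell$ terms are arbitrary, of modulus at most $g=u|y|/3$.

When $|h|\le Y$, a plain second step sets the register to $s^*$. Indeed, $s\otimes x$ lies between $0$ and $s^*$, so the error of the subtraction is at most half the smaller gap adjacent to $s^*$. A tie in the addition is resolved in favour of $s^*$. In either case, if all steps are plain, the last $2\ell$ terms are absorbed by Lemma 1(ii).

Parts 2 and 3 have total mass at most $(2+o(1))\beta Y$. By induction, the extensions of $P^-$ have values within $3\beta Y$ of $Y$, and each move has mass at most $6\beta Y$. All prefixes of the lane thus have mass in $[1,2Y]$, and $2Y\le2^E/3$ by (5).

By Lemma 2, two prefixes of lane $Y$ that reach the same state have values at most $9\varepsilon Y$ apart. For two lanes $Y<Y'$, the extensions of their prefixes $P^-$ have values more than $\beta Y'$ apart. Since $\varepsilon=o(\beta)$, Lemma 2 shows that they never reach the same state at the same index.

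*Rounds.* In each round we update each lane by the first applicable rule.

- (a) If some move causes a renormalisation, append it to both prefixes.
- (b) If two moves lead to the same state and their values differ by at least $10\varepsilon Y/R$, append the one of smaller value to $P^-$ and the other to $P^+$.
- (c) Otherwise append any one move to both prefixes, and say that the lane *fails*.

Rule (a) applies fewer than $R$ times in a lane. So does rule (b), since $v^+-v^-\le9\varepsilon Y$. Hence there is a round in which at least half of the lanes fail. Fix such a round.

*A failing lane needs many states.* Fix a failing lane and a choice of $y$. For $0\le t\le\ell$, extend $P^-$ by the first $2+\ell+t$ coefficients of every move with this $y$. Group the extensions by state, and let $\mathcal I_t$ consist of the closed convex hulls of their values.

Put $\lambda=50\varepsilon Y/(R\ell)$. From $\beta Y\le|y|\le2Y$ and (10), we get $\lambda=o(g)$ and $g/N=o(\lambda)$. By Lemma 1(i), the values at stage $0$ come within $ug/N$ of every point of an interval of length $1.2\,\ell g$. This interval contains at least $\ell g/\lambda$ windows of length $\lambda$ with disjoint interiors.

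Each window satisfies hypotheses 1 and 2 of Lemma 3 with $m=\ell$ and $\rho=u\lambda$, because any term of modulus at most $g$ may be appended. If one satisfied hypothesis 3 with $K=1$, a member of $\mathcal I_\ell$ would have length at least

$$\ell\lambda\left(\tfrac12-3u\right)>20\varepsilon Y/R.$$

Rule (b) would then apply. So no window satisfies it, and the mean number of states reached at stages $1,\dots,\ell$ is at least

$$\frac{\ell g}{\lambda}=\frac{\ell^2Ru|y|}{150\,\varepsilon Y}\ge600\,N\,\frac{|y|}{Y}. \tag{11}$$

*Counting.* At each stage, all these states have the same register, so there are at most $N$ of them. By (11), this excludes the case $|h|>Y$. Every failing lane therefore has an interval $W_Y$.

Failing lanes that choose the same $y$ have identical registers from the second step of the move onward, and their states are distinct. So for every $y$, inequality (11) gives

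$$\sum_{\text{failing }Y:\ y\in W_Y}\frac{|y|}{Y}\le\frac1{600}.$$

Integrate against $dy/|y|$ over $2\beta\le|y|\le4/\beta$, a set that contains every $W_Y$. Each failing lane contributes exactly $\beta$. Hence

$$\frac{\ln(1/\beta)}{20}\le\frac{2\ln(2/\beta^2)}{600}\le\frac{\ln(1/\beta)}{120},$$

a contradiction. ∎

Renormalising at regular intervals attains this order as soon as $R\ge E$.

**Theorem 11.** *Assume (5) and (10). For every nonzero $x$, there is a scheme with fewer than $R$ renormalisations that has error constant*

$$\varepsilon=O\!\left(\Big(1+\frac ER\Big)\frac{n^2u}{RN}\right)$$

*and is faithful up to $u/(3\varepsilon)$.*

*Proof.* Cut the input into at most $R$ blocks of at most $\ell=\lceil(n+1)/R\rceil$ coefficients. At each index, perform the plain step and compute $T=D+e_i$, as in Algorithm 1. At the end of every block except the last, replace the register by $\operatorname{fl}((h+T)/x^i)$ and adjust $T$ so that $h+T$ is unchanged. After this operation, $|T|\le u|h|$.

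At each index, the new $D$ is then obtained by rounding $T$ toward zero on one of two symmetric grids. Each contains $0$ and has at most $N/2$ points.

- If $|T|\le8\ell u|h|$, use a uniform grid on $[-8\ell u|h|,\,8\ell u|h|]$.
- Otherwise use a geometric grid whose moduli run from $u/N$ to $2^E$.

The output is $\operatorname{fl}(s_0+D_0)$.

A step increases $|h|+|D|$ by at most $|a_ix^i|$, up to a factor $1+O(u)$. Hence $|h|=O(\tilde p)$ throughout. The roundings on the uniform grid therefore contribute $O(n\ell u/N)\tilde p$ in total.

Consider a block of mass $\mu$ in which the geometric grid is used. This cannot happen at its renormalising step. Let $H$ be the largest value of $|h|$ from the entry into the block until just before its renormalisation, or until its end if it is the last block. By (4), we have $|T|\le3\ell uH$ during this time.

At a step that uses the geometric grid, it follows that $|h|<3H/8$. The variation of $h$ over the same time is at most $\mu+2\ell uH$, so $H\le2\mu$. Each such step thus has error $O(E\ell u\mu/N)+u/N$.

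Summing over steps and blocks, and using $\tilde p\ge1$, gives

$$|s_0+D_0-p(x)|=O\big((n\ell+E\ell^2)u/N\big)\,\tilde p.$$

The final rounding gives (1), and faithfulness follows from (3). ∎

## 5 Conclusion

The factor $n^2$ in the *a priori* condition of Langlois and Louvet is forced by the structure of their algorithm. In the regime of Corollary 9, it affects every deterministic one-pass method that leaves Horner's rule unchanged and carries one more word. At generic arguments, such methods can lower the published error constant by a factor $64$ and no more. They can raise the faithfulness threshold by a factor between $64$ and $128$. With fewer than $R$ renormalisations, and under (5) and (10), the threshold is $O(RN/n^2)$, and this order is optimal for $R\ge E$.

These statements are asymptotic and give no numerical threshold for a fixed format such as binary64. Algorithm 1 uses exact arithmetic within each step. It establishes what the memory permits and is not proposed as a fast implementation. We have not determined the exact faithfulness constant between $8$ and $16$, nor the optimal order for $1<R\ll E$.
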